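\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\E}{\mathbb E}
\newcommand{\Uball}{\mathbb B}
\newcommand{\POP}{{\sf P}_p}
\newcommand{\val}{{\sf val}}
\newcommand{\FReg}{{\sf R}}
\newcommand{\Argmin}{{\sf Argmin}}
\newcommand{\Di}{{\sf D}}
\newcommand{\Bes}{B^1_{1,1,{\rm loc}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ball}[2]{{\rm B}\left[#1;#2\right]}
\newcommand{\dist}[2]{{\rm dist}\left(#1;#2\right)}
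\newcommand{\exc}[2]{{\rm exc}(#1;#2)}

\begin{document}

\title[Marginal functions and the UMD property]
{Marginal Functions of Convex Problems with Set-Valued Inclusion
Constraints: Besov Regularity and the UMD Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\footnotesize\noindent{\bf Abstract.}
This paper studies the optimal value function of optimization problems
with a set-valued inclusion constraint, which are convex in the decision
variable but not jointly with the finite-dimensional parameter. The
inclusion is generated by an arbitrary set of scenarios. The data are
assumed to be of class $C^3$, uniformly in the scenario, the constraint to
satisfy an error bound, and optimal solutions to exist in a locally bounded
way. It is proved that, if the decision space has the UMD property (as
Hilbert spaces and $L_r$, $1<r<\infty$, do), then the value function belongs
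locally to the Besov space $B^1_{1,1}$. For one parameter this is exact up
to small sets: on every infinite-dimensional Banach space, every function of
this class agrees with the value function of a robust linear program outside
a set of arbitrarily small measure. Moreover, the regularity theorem holds on
the decision space $L_2(0,1;\E)$ if and only if $\E$ is a UMD space. With $n$
decision variables and one parameter, the first-order remainder is
$O(|h|^{1+\alpha})$ almost everywhere, and the best exponent $\alpha$ lies
between $1/(4n+10)$ and, for large $n$, a multiple of $n^{-1/3}$.

\noindent{\bf Keywords.} Set-valued inclusions; parametric convex
optimization; optimal value function; Besov space; UMD space; Hilbert
transform.

\noindent{\bf 2020 Mathematics Subject Classification.}
90C31, 90C48, 46B09, 46E35.\par}

\section{Introduction}

How smooth is the optimal value of a convex optimization problem whose data
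depend smoothly on a parameter? The derivatives of the optimal value (or
marginal) function are the shadow prices of the problem, so this question
has accompanied perturbation analysis since the work of Mills \cite{Mill56}
on matrix games and linear programs. Here it is addressed for the problems
\[
  (\POP)\hskip1.8cm
  \begin{array}{cl}
    \displaystyle\min_{x\in\X} & \varphi(p,x)\\
    \hbox{sub} & F(p,x)\subseteq C,
  \end{array}
\]
where $p$ varies in an open set $P\subseteq\R^s$, $\X$ and $\Y$ are real
Banach spaces, $C\subseteq\Y$ is a closed convex cone, and
\[
  F(p,x)={\rm cl}\,\{g(p,x,\omega)\ |\ \omega\in\Omega\}.
\]
The inclusion requires a cone constraint to hold in every scenario $\omega$,
as in robust optimization \cite{BeGhNe09}. The set $\Omega\ne\varnothing$
carries no structure. Write $\FReg(p)=\{x\in\X\ |\ F(p,x)\subseteq C\}$ for
the feasible region,
\[
  \val(p)=\inf_{x\in\FReg(p)}\varphi(p,x)
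\]
for the optimal value, and $\Argmin(p)$ for the set of optimal solutions.

Our starting point is the marginal analysis of Uderzo \cite{Uder24b}, which
continues \cite{Uder21}. There it is shown that $\val$, when finite, is
convex and locally Lipschitz if $F$ is metrically $C$-increasing, $\varphi$
is convex and $F$ is $C$-concave \emph{jointly} in $(p,x)$. A convex function
on $\R^s$ is twice differentiable almost everywhere, so this settles the
question for that class. Joint convexity, however, is typically lost as soon
as the parameter multiplies the decision variable, for instance when the
matrix of a linear program or the generators of a fan are perturbed. The
error bound behind that analysis \cite[Theorem 2.9]{Uder24b} needs
$C$-concavity in $x$ only. It is therefore natural to ask what convexity in
$x$ alone implies for $\val$.

The classical answer is of first order. Under qualification and compactness
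assumptions, $\val$ is locally Lipschitz and directionally differentiable
(see \cite{Gols72} and \cite[Section 4.3]{BonSha00}). Finer results rely on
second-order conditions \cite{BonSha00}, on semi-algebraic data
\cite{DrIoLe16}, or on a smooth structure of the index set \cite{BDDR16}. We
are not aware of any earlier estimate beyond the first order that uses none
of these.

We show that such an estimate exists and that it depends on the geometry of
the decision space. The results concern families with $C^3$ data, convex in
$x$, which satisfy an error bound and have locally bounded solutions
(Definition \ref{def:sqc}).

\begin{itemize}
\item If $\X$ is a UMD space, then $\val$ belongs locally to the Besov space
$B^1_{1,1}$ (Theorem \ref{thm:besov}). For $s=1$ this means that, for compact
$K\subset P$ and small $r>0$,
\[
  \int_K\int_0^r\frac{|\val(p+h)-2\val(p)+\val(p-h)|}{h^2}\,dh\,dp<\infty .
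\]
For a general $C^1$ function the inner integral may diverge at almost every
$p$.

\item For $s=1$ and infinite-dimensional $\X$, every function of this class
coincides with a marginal function outside a set of arbitrarily small measure
(Theorem \ref{thm:lusin}).

\item The first statement holds on $\X=L_2(0,1;\E)$ exactly when $\E$ is a
UMD space (Theorem \ref{thm:umd}).

\item If $\dim\X=n$, then along segments the derivative of $\val$ has finite
$(4n+10)$-variation (Theorem \ref{thm:finite}). Conversely, every
$C^{1,\alpha}$ function of one parameter is the value of a robust linear
program in $O(\alpha^{-3})$ variables (Theorem \ref{thm:holder}).
\end{itemize}

The closest earlier result comes from operator theory. Peller \cite{Pell85}
proved that an operator Lipschitz function $v$ belongs locally to
$B^1_{1,1}$. Such functions satisfy an identity
$v(q)-v(p)=(q-p)\langle b_p,x_q\rangle$ with bounded families of vectors in a
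Hilbert space (see \cite{AlePel16}), and his proof uses trace class Hankel
operators. It turns out that marginal functions are described by the
corresponding \emph{inequality}, with vectors essentially in the decision
space. The main observation of the paper is that the slack in this inequality
is controlled by the Hilbert transform.

Section \ref{Sect:2} specifies the class of problems and recalls the tools.
Section \ref{Sect:3} contains the regularity theorem and its converse.
Section \ref{Sect:4} proves the necessity of the UMD property, and Section
\ref{Sect:5} deals with finitely many variables.

As for notation, $\ball{S}{r}$ is the closed $r$-neighbourhood of a point or
set $S$, while $\Uball$ and $\Uball^*$ are the closed unit balls of a space
and of its dual. We put $\exc{A}{C}=\sup_{a\in A}\dist{a}{C}$ and denote by
$C^\ominus$ the negative polar cone of $C$. Lebesgue measure is $|\cdot|$,
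and
\[
  \Delta_h^2v(p)=v(p+h)-2v(p)+v(p-h).
\]
For $v$ of one variable, $L_v(p,q)=(v(q)-v(p))/(q-p)$. Given a compact
interval $J$, the family $\mathcal D(J)$ consists of $J$ and all closed
intervals obtained from it by repeated bisection. The letter $c$ denotes
positive constants which may change from line to line.

\section{Preliminaries}\label{Sect:2}

\subsection{Smooth qualified convex problems}

\begin{definition}\label{def:sqc}
The family $(\POP)$ is called \emph{smooth qualified convex} (for short,
\emph{s.q.c.}) if the following conditions hold for every compact
$K\subset P$ and every bounded $S\subset\X$:
\begin{itemize}
\item[(i)] for all $p$ and $\omega$, the functions $\varphi(p,\cdot)$ and
$\langle y^*,g(p,\cdot,\omega)\rangle$, $y^*\in C^\ominus$, are convex (the
latter means that $g(p,\cdot,\omega)$ is $C$-concave);
\item[(ii)] $\varphi$ and $g(\cdot,\cdot,\omega)$ are of class $C^3$, and
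they are bounded on $K\times S$ together with their derivatives up to order
three, uniformly in $\omega$;
\item[(iii)] there is $\kappa$ such that
$\dist{x}{\FReg(p)}\le\kappa\,\exc{F(p,x)}{C}$ on $K\times S$;
\item[(iv)] some bounded set meets $\Argmin(p)$ for every $p\in K$.
\end{itemize}
An s.q.c.\ family is called \emph{linear} if $P=(0,1)$, $\Y=\R$,
$C=[0,+\infty)$, $\varphi$ is a linear functional of $x$ alone, and each
$g(\cdot,\cdot,\omega)$ is separately affine in $p$ and in $x$.
\end{definition}

Both notions are invariant under isomorphisms of $\X$. Given (i) and (ii),
condition (iii) follows from the metric $C$-increase condition $\alpha_F>1$
of \cite{Uder24b}; see \cite[Theorem 2.9]{Uder24b} and \cite{Uder24}.

\subsection{Besov spaces and UMD spaces}

A continuous function $v:P\to\R$ belongs to $\Bes(P)$ if, for every compact
$K\subset P$ and all small $r>0$,
\[
  \int_{\|h\|\le r}\int_K|\Delta^2_hv(p)|\,dp\,\frac{dh}{\|h\|^{s+1}}<\infty .
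\]

A Banach space $\E$ is a \emph{UMD space} if $\E$-valued martingale
differences are unconditional in $L_2$. Hilbert spaces, and the Lebesgue and
Sobolev spaces with exponent in $(1,\infty)$, are examples. UMD spaces are
reflexive, and the class is stable under finite products and under
$\E\mapsto L_2(0,1;\E)$ (see \cite{HNVW16}).

We use three facts. If $\E$ is UMD, there is $\beta\ge1$ such that (U1) and
(U2) hold for all $N=2^m$, all $x_1,\dots,x_N\in\Uball$ and all
$b_1,\dots,b_N\in\Uball^*$.
\begin{itemize}
\item[(U1)] Let $Q$ run over the dyadic blocks of $\{1,\dots,N\}$ with
$\#Q\ge2$, and let $\chi_Q$ equal $-1$ on the left half of $Q$, $1$ on its
right half, and $0$ elsewhere. Then
\[
  \sum_Q\frac1{\#Q}\Big|\sum_{j,k}\chi_Q(j)\chi_Q(k)
  \langle b_j,x_k\rangle\Big|\le\beta N .
\]
This follows from the definition, since the left side is the pairing of
$(b_j)$ with a $\pm1$ transform of the dyadic martingale generated by $(x_k)$.
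\item[(U2)] $\big|\sum_{j\ne k}\langle b_j,x_k\rangle/(k-j)\big|\le\beta N$,
because the discrete Hilbert transform is bounded on $\ell_2(\E)$
\cite{Burk83,BeGiMu86}.
\item[(U3)] If $\E$ is not UMD, then the periodic Hilbert transform $H$ is
unbounded on $\E$-valued trigonometric polynomials in the norm of
$L_2(\T;\E)$ \cite{Bour83}. Here $\T=\R/2\pi\mathbb Z$ carries its normalized
measure.
\end{itemize}

\subsection{Supported functions}

Let $I\subseteq\R$ be an interval. For a kernel $k:I\times I\to\R$ put
\[
  \gamma_\E(k)=\inf\Big\{\sup_p\|b_p\|\,\sup_q\|x_q\|\ \Big|\
  k(p,q)=\langle b_p,x_q\rangle,\ b_p\in\E^*,\ x_q\in\E\Big\}.
\]

\begin{definition}
A function $v:I\to\R$ is \emph{$\E$-supported} if there are bounded families
$(b_p)_{p\in I}$ in $\E^*$ and $(x_q)_{q\in I}$ in $\E$ such that
\begin{equation}\label{in:supp}
  v(q)-v(p)\ge(q-p)\langle b_p,x_q\rangle,\quad\forall p,q\in I .
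\end{equation}
The infimum of $\sup_p\|b_p\|\sup_q\|x_q\|$ over such families is denoted by
$[v]_\E$.
\end{definition}

No measurability of the families is required. For $\E=\R$ and $x_q\equiv1$,
\eqref{in:supp} is the subgradient inequality of convex analysis. In general
it is equivalent to
\begin{equation}\label{in:sandwich}
  \langle b_p,x_q\rangle\le L_v(p,q)\le\langle b_q,x_p\rangle,
  \quad\forall p<q .
\end{equation}
Hence $v$ is Lipschitz with constant $[v]_\E$. The quantity $[v]_\E$ does not
change when $v$ is replaced by $v(a+r\,\cdot)/r$ with $r>0$.

\section{Regularity of the marginal function}\label{Sect:3}

We first show that, up to finitely many additional variables, marginal
functions of one parameter and supported functions are the same thing.

\begin{proposition}[Marginal functions are supported]\label{pro:supp}
Let $(\POP)$ be an s.q.c.\ family on a reflexive space $\X$, and let
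$K\subset P$ be compact and convex. There is $\Gamma$ such that the
restriction $v$ of $\val$ to any segment in $K$, parametrized by arc length,
satisfies $[v]_{\X\times\R^2}\le\Gamma$.
\end{proposition}

\begin{proof}
Choose $\rho$ and $x_p\in\Argmin(p)$ with $\|x_p\|\le\rho$ for all $p\in K$.
Let $M$ and $\kappa$ be the bounds in (ii) and (iii) on
$K\times(\rho+3)\Uball$. Let $\mathcal F$ be the convex hull of the functions
\[
  \varphi+M\kappa\langle y^*,g(\cdot,\cdot,\omega)\rangle,\qquad
  y^*\in C^\ominus\cap\Uball^*,\ \omega\in\Omega .
\]
Each $f\in\mathcal F$ is convex in $x$ and satisfies $f\le\varphi$ at
feasible points. Its derivatives up to order three are bounded on
$K\times(\rho+3)\Uball$ by $M_1=M+M^2\kappa$.

Identify the segment with an interval $I\subseteq[0,\operatorname{diam}K]$
and fix $p\in I$. If $x\in\ball{x_p}{1}$, then the points of $\FReg(p)$ that
are almost nearest to $x$ lie in $(\rho+3)\Uball$. Since
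$\dist{y}{C}=\max\{\langle y^*,y\rangle\ |\ y^*\in C^\ominus\cap\Uball^*\}$,
it follows that
\[
  v(p)\le\varphi(p,x)+M\dist{x}{\FReg(p)}\le\sup_{f\in\mathcal F}f(p,x),
  \quad\forall x\in\ball{x_p}{1}.
\]
The ball is weakly compact, and $f(p,x)$ is affine in $f$ and convex and
weakly lower semicontinuous in $x$. By the minimax theorem \cite{Fan53}, for
each $\varepsilon\in(0,1)$ there is a single $f\in\mathcal F$ with
$f(p,\cdot)\ge v(p)-\varepsilon^2$ on $\ball{x_p}{1}$. As
$f(p,x_p)\le v(p)$, Taylor's formula at distance $\varepsilon$ from $x_p$
gives $\|D_xf(p,x_p)\|\le(1+M_1)\varepsilon$.

Put $b=\partial_pD_xf(p,x_p)$, $a=\partial_pf(p,x_p)-\langle b,x_p\rangle$
and $M_2=M_1(1+\rho)$. For every $q\in I$, convexity of $f(q,\cdot)$ and
Taylor's formula in the parameter yield
\begin{align*}
  v(q)\ge f(q,x_q)&\ge f(q,x_p)+\langle D_xf(q,x_p),x_q-x_p\rangle\\
  &\ge v(p)+(q-p)\big(a+\langle b,x_q\rangle\big)-M_2(q-p)^2\\
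  &\qquad-\varepsilon^2-2\rho(1+M_1)\varepsilon .
\end{align*}
Here $|a|\le M_2$ and $\|b\|\le M_1$. If $(a_p,b_p)$ is a weak$^*$ cluster
point of $(a,b)$ as $\varepsilon\to0$, then
\[
  v(q)-v(p)\ge(q-p)\big\langle(b_p,\,a_p+M_2p,\,-M_2),(x_q,1,q)\big\rangle,
  \quad\forall q\in I .
\]
The bounds on these vectors do not depend on the segment.
\end{proof}

\begin{proposition}[Supported functions are marginal]\label{pro:real}
Every $\E$-supported function $v:(0,1)\to\R$ is the optimal value function of
a linear family on $\R\times\E$.
\end{proposition}

\begin{proof}
Take $\Omega=(0,1)$ and minimize $t$ over $(t,x)\in\R\times\E$, with
\[
  g(p,(t,x),\omega)=t-v(\omega)-(p-\omega)\langle b_\omega,x\rangle .
\]
The scenario $\omega=p$ forces $t\ge v(p)$, while $(v(p),x_p)$ is feasible by
\eqref{in:supp}. Thus $\val=v$ and (iv) holds. Conditions (i) and (ii) are
clear. Increasing $t$ by $r$ translates the value of $F$ by $r$, which gives
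(iii).
\end{proof}

The last remark also shows that these families satisfy the metric
$C$-increase condition $\alpha_F>1$. The next lemma is the core of the paper.

\begin{lemma}\label{lem:key}
Let $\E$ be a UMD space and let $v:[-5r,5r]\to\R$ be $\E$-supported. Then,
with an absolute constant $c$,
\[
  \int_0^r\Big(\sup_{0<\tau\le t}\int_{-r}^r|\Delta_\tau^2v(p)|\,dp\Big)
  \frac{dt}{t^2}\le c\beta\,[v]_\E\,r .
\]
\end{lemma}

\begin{proof}
By scaling, assume that $r=1$ and that $\|b_p\|,\|x_q\|\le1$ in
\eqref{in:supp}. For an interval $Q$ with midpoint $a$ put
\[
  W(Q)=\frac1{|Q|^2}\int_Q\int_QL_v(p,q)\sgn(p-a)\sgn(q-a)\,dp\,dq .
\]

\emph{Step 1: for every compact interval $J\subseteq[-5,5]$,}
\begin{equation}\label{in:carl}
  \sum_{Q\in\mathcal D(J)}|Q|\,|W(Q)|\le3\beta|J| .
\end{equation}
Divide $J$ into $N=2^m$ equal parts, with midpoints $p_1<\dots<p_N$. Put
$k_{ij}=\langle b_{p_i},x_{p_j}\rangle$. Define the slacks
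$e_{ij}=L_v(p_i,p_j)-k_{ij}$ for $i\ne j$, and $e_{ii}=0$. By
\eqref{in:supp}, $e_{ij}(j-i)\ge0$. Since $L_v$ is symmetric and $1/(j-i)$ is
antisymmetric, (U2) gives
\[
  \sum_{i\ne j}\frac{|e_{ij}|}{|j-i|}
  =\sum_{i\ne j}\frac{L_v(p_i,p_j)-k_{ij}}{j-i}
  =-\sum_{i\ne j}\frac{k_{ij}}{j-i}\le\beta N .
\]
The dyadic blocks containing two indices $i\ne j$ satisfy
$\sum1/\#Q\le2/|j-i|$. Together with (U1), this yields
\[
  \sum_Q\frac1{N\,\#Q}\Big|\sum_{i,j}\chi_Q(i)\chi_Q(j)(k_{ij}+e_{ij})\Big|
  \le\beta+2\beta .
\]
The function $L_v$ is bounded and continuous off the diagonal, and
$|k_{ii}|\le1$. So, as $N\to\infty$, the term corresponding to a fixed
$Q\in\mathcal D(J)$ tends to $|Q||W(Q)|/|J|$. This proves \eqref{in:carl}.

\emph{Step 2: averaging over $J$.} For a function $\psi$ write
$\psi_h=h^{-1}\psi(\cdot/h)$. Since $L_v(p,q)$ is the mean of $v'$ between
$p$ and $q$, Fubini's theorem gives $W([a-h/2,a+h/2])=(\psi_h*v')(a)$, where
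\[
  \psi(t)=2\iint_{-1/2<\sigma<t<\tau<1/2}
  \frac{\sgn(\sigma\tau)}{\tau-\sigma}\,d\sigma\,d\tau .
\]
This function is even, integrable and supported in $[-1/2,1/2]$. Testing the
formula on the functions $t$ and $t^3$ shows that $\int\psi=0$ and
$\int3t^2\psi(t)\,dt=1/16$. In particular $\psi\ne0$.

Apply \eqref{in:carl} to $J=[u,u+\lambda]$, with $\lambda\in[1,2]$, and
integrate over $u\in[-5,3]$. The midpoint of each member of $\mathcal D(J)$
then sweeps an interval containing $[-3,3]$. Therefore
$\sum_{m\ge0}\|\psi_{\lambda2^{-m}}*v'\|_{L_1(-3,3)}\le24\beta$. Integration
with respect to $d\lambda/\lambda$ gives
\begin{equation}\label{in:wavelet}
  \int_0^1\|\psi_h*v'\|_{L_1(-3,3)}\,\frac{dh}h\le24\beta .
\end{equation}

\emph{Step 3: Calder\'on's reproducing formula.} Let $\varrho$ be an even
mollifier supported in $(-1/4,1/4)$. Choose a multiple $\zeta$ of
$\psi*\varrho*\varrho$ such that $\theta=\zeta*\psi$ satisfies
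$\int_0^\infty\hat\theta(\xi)\,d\xi/\xi=1$. This is possible because
$\hat\psi^2\hat\varrho^2$ is nonnegative, not identically zero, and vanishes
at the origin. As $\int\zeta=0$, we have $\zeta=\Phi'$ with
$\Phi\in C_c^\infty(-1,1)$.

Since $\theta$ is even and has mean zero, $\eta(t)=t^{-1}\int_0^t\theta$
belongs to $C_c^\infty(-2,2)$. It satisfies $-h\,\partial_h\eta_h=\theta_h$,
that is, $\eta_\varepsilon=\eta+\int_\varepsilon^1\theta_h\,dh/h$. Taking
Fourier transforms, one finds $\int\eta=1$. Letting $\varepsilon\to0$, we
obtain on $[-2,2]$
\[
  v=\eta*v+\int_0^1\theta_h*v\,\frac{dh}h
   =\eta*v+\int_0^1\Phi_h*(\psi_h*v')\,dh .
\]
Now $|(\eta*v)''|\le c$, and
$\|\Delta^2_\tau\Phi_h\|_{L_1}\le c\min\{1,t^2/h^2\}$ for $0<\tau\le t\le1$.
Hence
\[
  \int_{-1}^1|\Delta^2_\tau v|\le ct^2+c\int_0^1\min\{1,t^2/h^2\}\,
  \|\psi_h*v'\|_{L_1(-3,3)}\,dh .
\]
Because $\int_0^\infty\min\{1,t^2/h^2\}\,t^{-2}dt=2/h$, the assertion follows
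from \eqref{in:wavelet}.
\end{proof}

\begin{theorem}[Besov regularity of $\val$]\label{thm:besov}
Let $(\POP)$ be an s.q.c.\ family on a UMD space $\X$. Then $\val$ is locally
Lipschitz and $\val\in\Bes(P)$. More precisely, for each compact convex
$K\subset P$ there is $c_K$ such that
\begin{equation}\label{in:main}
  \int_0^r\Big(\sup_{0<\tau\le t}\int_{\ball{\bar p}{r}}
  |\Delta^2_{\tau e}\val(p)|\,dp\Big)\frac{dt}{t^2}\le c_K\,r^s
\end{equation}
whenever $\ball{\bar p}{6r}\subseteq K$ and $\|e\|=1$.
\end{theorem}

\begin{proof}
The space $\X$ is reflexive and $\X\times\R^2$ is UMD. By Proposition
\ref{pro:supp}, $\val$ is Lipschitz on $K$. Moreover, Lemma \ref{lem:key}
applies, with a uniform constant, to each function
$t\mapsto\val(\bar p+w+te)$, $|t|\le5r$, where $w\perp e$ and $\|w\|\le r$.
Integration over $w$ gives \eqref{in:main}. Integration over $e$, and a finite
covering of a given compact set by small balls, give $\val\in\Bes(P)$.
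\end{proof}

\begin{remark}
Fix a unit vector $e$ and consider the finite-difference prices
$d_j(p)=2^j(\val(p+2^{-j}e)-\val(p))$, for large $j$. One has
$d_j(p)-d_{j+1}(p)=2^j\Delta_h^2\val(p+h)$ with $h=2^{-j-1}e$. So
\eqref{in:main} implies that $\sum_j|d_j(p)-d_{j+1}(p)|<\infty$ for almost
every $p$. In the jointly convex case these prices converge monotonically.
Absolute convergence almost everywhere is what remains of that property.
\end{remark}

The next result shows that, in infinite dimensions, there is no further
constraint on the behaviour of $\val$ outside small sets.

\begin{theorem}[Converse up to small sets]\label{thm:lusin}
Let $\X$ be any infinite-dimensional Banach space, let $v\in\Bes(0,1)$ and let
$\varepsilon\in(0,1)$. There is a linear family on $\X$ such that
$|\{p\in(0,1)\ |\ \val(p)\ne v(p)\}|<\varepsilon$.
\end{theorem}

\begin{proof}
For an interval $Q$ with midpoint $a_Q$ put
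\[
  \Lambda_Q(p)=\big(|Q|/2-|p-a_Q|\big)^+,\qquad
  w_Q(p)=\big(1+\dist{p}{Q}/|Q|\big)^{-1}.
\]

\emph{Step 1: expansion in tent functions.} Consider $J=[u,u+\lambda]$ with
$u\in[\varepsilon/8,\varepsilon/4]$ and
$\lambda\in[1-\varepsilon/2,1-3\varepsilon/8]$. All these intervals lie in
$K=[\varepsilon/8,1-\varepsilon/8]$. For large $m$, sum
$|\Delta^2_{|Q|/2}v(a_Q)|$ over the $2^m$ intervals $Q\in\mathcal D(J)$ of
generation $m$, and integrate in $(u,\lambda)$. The result is at most
\[
  2^m\int_{1/2}^1\|\Delta^2_{\lambda2^{-m-1}}v\|_{L_1(K)}\,d\lambda
  \le\int_{2^{-m-2}}^{2^{-m-1}}\|\Delta_h^2v\|_{L_1(K)}\,\frac{dh}{h^2},
\]
which is summable in $m$. We can therefore fix $J$ so that the numbers
$c_Q=-\Delta^2_{|Q|/2}v(a_Q)/|Q|$ satisfy
$\sum_{Q\in\mathcal D(J)}|c_Q||Q|<\infty$. The Faber--Schauder expansion of
$v$ on $J$ reads $v=\ell+\sum_Qc_Q\Lambda_Q$, with $\ell$ affine.

\emph{Step 2: a single tent.} Let $Q=[-1,1]$, let $b$ be the characteristic
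function of $(-1,1)$, and let $x(q)=-\sgn(q)/\max\{1,|q|\}$. Then
\[
  \Lambda_Q(q)-\Lambda_Q(p)\ge(q-p)\,b(p)\,x(q),\quad\forall p,q\in\R .
\]
Indeed, this is trivial for $|p|\ge1$. For $|p|<1$ it reads
$|p|\ge p\sgn q$ if $|q|\le1$, and $|p|\ge p/q$ if $|q|>1$. Exchanging $p$
and $q$ gives a similar inequality for $-\Lambda_Q$. Note that
$|b|,|x|\le w_Q$. By scaling, for every $Q$ the function $c_Q\Lambda_Q$
satisfies \eqref{in:supp} on $\R$ with scalars $b_Q(p)$, $x_Q(q)$ such that
$|b_Q|,|x_Q|\le|c_Q|^{1/2}w_Q$.

\emph{Step 3: removing some tents.} Split $\mathcal D(J)$ into finite sets
$\mathcal A_1,\mathcal A_2,\dots$ with
$\sum_k4^k\sum_{Q\in\mathcal A_k}|c_Q||Q|<\infty$. Since $\int w_Q^2=3|Q|$,
the lower semicontinuous function
\[
  S=\sum_k4^k\sum_{Q\in\mathcal A_k}|c_Q|w_Q^2
\]
is integrable. Choose $\mu$ so that the compact set
$G=\{p\in J\ |\ S(p)\le\mu\}$ has $|J\setminus G|<\varepsilon/2$. Let
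$\mathcal A_k'$ consist of the members of $\mathcal A_k$ that meet $G$, and
put
\[
  \tilde v=\ell+\sum_k\sum_{Q\in\mathcal A'_k}c_Q\Lambda_Q .
\]
Then $\tilde v=v$ on $G$, and $|G|>1-\varepsilon$.

Given $p\in\R$, let $\bar p$ be a nearest point of $G$. If $Q$ meets $G$, then
$|p-\bar p|\le\dist{p}{Q}+|Q|$, whence $w_Q(p)\le2w_Q(\bar p)$. Consequently,
for every $p$ the vectors $b_p^k=(b_Q(p))_{Q\in\mathcal A_k'}$ and
$x_p^k=(x_Q(p))_{Q\in\mathcal A_k'}$ have Euclidean norm at most
$2^{1-k}\sqrt\mu$. With the scalars $b_p^0=\ell'$ and $x_q^0=1$, we get
\[
  \tilde v(q)-\tilde v(p)\ge(q-p)\sum_{k\ge0}\langle b_p^k,x_q^k\rangle .
\]

\emph{Step 4: embedding in $\X$.} Let $\E$ be a closed hyperplane of $\X$. By
Dvoretzky's theorem \cite{Dvor61}, every infinite-dimensional Banach space has
subspaces of any finite dimension that are $2$-isomorphic to a Euclidean
space. Choose such subspaces $E_0,E_1,\dots$ of $\E$, with the dimensions of
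the vectors $x_q^k$, following Mazur's construction. Namely, take $E_{k+1}$
inside a closed subspace of finite codimension all of whose elements $z$
satisfy $\|y\|\le(1+2^{-k})\|y+z\|$ for $y\in E_0+\dots+E_k$. This produces
linear maps $U_k$ of norm at most one such that
$\max_k\|z_k\|\le c\|\sum_kU_kz_k\|$ for all finite sums.

Put $x_q=\sum_kU_kx_q^k$. The functionals
$\sum_kU_kz_k\mapsto\sum_k\langle b_p^k,z_k\rangle$ are bounded uniformly in
$p$. Let $b_p\in\E^*$ be their Hahn--Banach extensions. These families show
that $\tilde v$ is $\E$-supported. Since $\X$ is isomorphic to $\R\times\E$,
Proposition \ref{pro:real} completes the proof.
\end{proof}

\begin{example}
Let $v:(0,1)\to\R$ be any Lipschitz function, and let $\E$ be the space
$\ell_1$ over the index set $(0,1)$. Take for $x_q$ the unit vectors, and for
$b_p$ the bounded function $L_v(p,\cdot)$, extended by $0$ at $p$. Then
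\eqref{in:supp} holds, so $v$ is the value function of a linear family on
$\R\times\E$. Now substitute $x=(y_q^2)_q$ in that family, with $y$ in the
corresponding space $\ell_2$. This gives a family on a Hilbert space which has
the same value function and satisfies conditions (ii)--(iv) of Definition
\ref{def:sqc}. Thus Theorem \ref{thm:besov} needs both the convexity in $x$
and an assumption on the space.
\end{example}

\section{Necessity of the UMD property}\label{Sect:4}

In this section $\E\ne\{0\}$ is a Banach space and $\X=L_2(0,1;\E)$, the
space of time-dependent or random decisions with values in $\E$. For a
continuous function $v$ on $\R$ put
\[
  \Di v(p)=\int_0^1|\Delta_h^2v(p)|\,\frac{dh}{h^2}.
\]

Since $\X$ is isometric to $\ell_2(\X)$, both $\gamma_\X$ and $[\cdot]_\X$
are countably subadditive. To see this, balance the two factors in each term
and take direct sums. For a function $k$ of one variable, $\gamma_\X(k)$
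refers to the kernel $k(q-p)$.

Let $f$ and $f^*$ be trigonometric polynomials with values in $\E$ and
$\E^*$, and let
\begin{equation}\label{eq:corr}
  k(t)=\int_\T\langle f^*(\vartheta),f(\vartheta+t)\rangle\,d\vartheta .
\end{equation}
Then, for every finite signed measure $\nu$ on $\R$,
\begin{equation}\label{in:dil}
  \gamma_\X\Big(\int k(\xi\,\cdot)\,d\nu(\xi)\Big)
  \le\|\nu\|\,\|f\|_{L_2}\|f^*\|_{L_2}.
\end{equation}
Indeed, $L_2(d\vartheta\otimes|\nu|;\E)$ is isometric to $\X$, and one can
take $x_q=f(\vartheta+\xi q)$ and
$b_p=f^*(\vartheta+\xi p)\,\frac{d\nu}{d|\nu|}(\xi)$. The functions $\sin$ and
$\cos$ have the form \eqref{eq:corr} with $\|f\|_{L_2}=\|f^*\|_{L_2}=1$.

We shall use the following smoothed sign functions:
\[
  \sigma_R(t)=\arctan(Rt)-\arctan t
  =\int_0^\infty\sin(\xi t)\,\frac{e^{-\xi/R}-e^{-\xi}}{\xi}\,d\xi,
  \qquad R\ge1 .
\]
The weight in this integral is nonnegative and has mass $\log R$, so
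$\gamma_\X(\sigma_R)\le\log R$. From $\sigma_R(t)=\int_t^{Rt}du/(1+u^2)$ one
gets
\begin{equation}\label{in:sigma}
  \sgn(t)\,\sigma_R(t)\ge\tfrac15\min\{R|t|,\,1,\,1/|t|\},
  \qquad R\ge2,\ t\ne0 .
\end{equation}

\begin{lemma}\label{lem:cheap}
If $\E$ is not UMD, then $\gamma_\X(\sigma_R)=o(\log R)$ as $R\to\infty$.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$. By (U3), there are trigonometric polynomials $f$, $f^*$
with $\|f\|_{L_2}\|f^*\|_{L_2}\le\varepsilon$ and
$\int_\T\langle f^*,Hf\rangle=-1$. The function $k$ in \eqref{eq:corr} then
satisfies $Hk(0)=-1$. So its odd part is a finite sum $\sum_{m\ge1}a_m\sin mt$
with $\sum a_m=1$. Apply \eqref{in:dil} to the odd measure
$d\nu=(e^{-|\xi|/R}-e^{-|\xi|})\,d\xi/(2\xi)$. This gives
\[
  \gamma_\X\Big(\sum a_m\sigma_R(m\,\cdot)\Big)\le\varepsilon\log R .
\]
On the other hand, $\sigma_R(t)-\sigma_R(mt)=\sigma_m(t)-\sigma_m(Rt)$. Hence
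\[
  \gamma_\X(\sigma_R)\le\varepsilon\log R+2\sum|a_m|\log m,
\]
and the last sum does not depend on $R$.
\end{proof}

\begin{lemma}\label{lem:lacun}
Let $f_i\in C^2(\R)$ satisfy $|f_i|\le1$ and $|f_i''|\le A_i$, with
$A_i\ge2$. Let $S_1=1$ and $S_{i+1}=A_iS_i$, and let $c_i\ge0$ with
$\sum c_i\le1$. Then $v=\sum_ic_if_i(S_i\,\cdot)/S_i$ satisfies
\[
  \Di v(p)\ge\sum_ic_i\,\Di f_i(S_ip)-6,\quad\forall p\in\R .
\]
\end{lemma}

\begin{proof}
Put $u_i=f_i(S_i\,\cdot)/S_i$ and $J_i=[1/S_{i+1},1/S_i]$. Since
$|\Delta_t^2f_i|\le\min\{A_it^2,4\}$, a change of variable gives
\[
  \int_{J_i}|\Delta_h^2u_i(p)|\frac{dh}{h^2}\ge\Di f_i(S_ip)-1,\qquad
  \int_{(0,\infty)\setminus J_i}|\Delta_h^2u_i(p)|\frac{dh}{h^2}\le5 .
\]
The intervals $J_i$ do not overlap. Use the triangle inequality on each of
them and sum over $i$.
\end{proof}

The next lemma is a variant of Rudin's example of a bounded analytic function
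with infinite radial variation \cite{Rudi55}. We prove it with a Riesz
product. The \emph{density} of a periodic set is the proportion of a period
that it occupies.

\begin{lemma}\label{lem:riesz}
For every $M$ there is a real trigonometric polynomial $f$ with
$|f|,|f'|\le1$ such that $\{\Di f\ge M\}$ has density at least $1/6$.
\end{lemma}

\begin{proof}
Fix $m$, put $a=m^{-1/2}$, and for a large integer $T$ define
\[
  \Pi_j(p)=\prod_{l=1}^j(1+{\rm i}a\cos T^lp),\qquad
  u(p)={\rm i}a\sum_{j=1}^mT^{-j}\,\Pi_{j-1}(p)\sin T^jp .
\]
Then $1\le|\Pi_j|\le2$ for $0\le j\le m$. The first two derivatives of
$\Pi_{j-1}$ are $O(T^{j-1})$ and $O(T^{2j-2})$, with constants depending on
$m$. It follows that $u=O(1/T)$ and $u'=\Pi_m-1+O(1/T)$. It also follows that,
uniformly for $t\in[1,2]$,
\[
  T^j\Delta^2_{tT^{-j}}u(p)
  ={\rm i}a\,\Pi_{j-1}(p)\sin(T^jp)\,(2\cos t-2)+O(1/T).
\]
Here the terms of index below $j$ are estimated by their second derivatives,
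and those above $j$ by their size. Thus, for large $T$, we have
$|u|,|u'|\le4$ and $\Di u(p)\ge\frac a3\sum_j\sin^2(T^jp)-1$.

The function $m^{-1}\sum_j\sin^2(T^jp)$ is at most $1$ and has mean $1/2$. So
it is at least $1/4$ on a set of density at least $1/3$, and there
$\Di u\ge\sqrt m/12-1$. For large $m$, one of the functions
$\frac14\operatorname{Re}u$ and $\frac14\operatorname{Im}u$ has the required
properties.
\end{proof}

\begin{theorem}[A characterization of UMD spaces]\label{thm:umd}
For a Banach space $\E\ne\{0\}$ and $\X=L_2(0,1;\E)$, the following are
equivalent:
\begin{itemize}
\item[(a)] $\E$ is a UMD space;
\item[(b)] $\val\in\Bes(P)$ for every s.q.c.\ family on $\X$;
\item[(c)] for every linear family on $\X$, the function
$h\mapsto h^{-2}\Delta_h^2\val(p)$ is integrable near $0$ for all $p$ in a
set of positive measure.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{thm:besov} shows that (a) implies (b), and Fubini's theorem shows
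that (b) implies (c). Suppose that $\E$ is not UMD. The space $\X$ contains a
complemented copy of $L_2(0,1)$, so it is isomorphic to $\R\times\X$. By
Proposition \ref{pro:real}, to disprove (c) it suffices to find an
$\X$-supported function $v$ on $\R$ with $\Di v=\infty$ almost everywhere.

Given $M$, take $f$ from Lemma \ref{lem:riesz} and an integer $A\ge2$ with
$|f''|\le A$. Put $u_i=f(A^i\,\cdot)/A^i$ and
\[
  V=\frac1N\sum_{i=0}^{N-1}u_i .
\]
We claim that $[V]_\X\le2$ for large $N$. Write $t=q-p$ and
\[
  k_i(p,q)=\frac{f'(A^ip)}{1+(A^{i+1}t)^2}.
\]
Since $(1+t^2)^{-1}=\int_0^\infty e^{-\xi}\cos(\xi t)\,d\xi$, inequality
\eqref{in:dil} gives $\gamma_\X(k_i)\le1$. For $t\ne0$ we have
\[
  |L_{u_i}(p,q)-f'(A^ip)|\le A^{i+1}|t|,\qquad
  |L_{u_i}(p,q)|\le\min\{1,2/(A^i|t|)\}.
\]
With \eqref{in:sigma}, these bounds imply
\[
  |L_{u_i}(p,q)-k_i(p,q)|\le3\min\{A^{i+1}|t|,\,1,\,1/(A^i|t|)\}
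  \le15\sgn(t)\,\sigma_A(A^it).
\]
The sum $\sum_{i<N}\sigma_A(A^it)$ telescopes to $\sigma_{A^N}(t)$. Therefore
\[
  V(q)-V(p)\ge\frac{q-p}N\Big(\sum_{i<N}k_i(p,q)-15\,\sigma_{A^N}(q-p)\Big).
\]
Hence $[V]_\X\le1+15\gamma_\X(\sigma_{A^N})/N$, and the claim follows from
Lemma \ref{lem:cheap}.

By Lemma \ref{lem:lacun}, $\Di V(p)\ge N^{-1}\sum_i\Di f(A^ip)-6$. The
proportion of indices $i$ with $\Di f(A^ip)\ge M$ has mean at least $1/6$
over a period. So it is at least $1/12$ on a set of density at least $1/12$,
and there $\Di V\ge M/12-6$.

Since $M$ is arbitrary, for each $j\ge1$ we obtain a trigonometric polynomial
$V_j$ with $|V_j|\le1$ and $[V_j]_\X\le2$, such that $G_j=\{\Di V_j\ge4^j\}$
has density at least $1/12$. Form
\[
  v=\sum_j2^{-j}V_j(S_j\,\cdot)/S_j
\]
as in Lemma \ref{lem:lacun}. Then $[v]_\X\le2$, and $\Di v=\infty$ on
$G=\limsup_jS_j^{-1}G_j$. Because $S_j\to\infty$, we have
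$|G\cap J|\ge|J|/12$ for every interval $J$. By Lebesgue's density theorem,
the complement of $G$ is a null set.
\end{proof}

\begin{remark}
The function $v$ just constructed is of class $C^1$, since $|V_j'|\le1$.
Moreover, Pisier showed that there are uniformly convex spaces $\E$ without
the UMD property (see \cite[Chapter 4]{HNVW16}), and $L_2(0,1;\E)$ is then
uniformly convex too. So UMD cannot be replaced in Theorem \ref{thm:besov} by
reflexivity, or even by uniform convexity.
\end{remark}

\section{Problems with finitely many variables}\label{Sect:5}

Alexandrov's theorem does not extend to s.q.c.\ families, even with two
decision variables.

\begin{example}
Let $v(p)=\sum_{j\ge1}4^{-j}\sin2^jp$, whose derivative is nowhere
differentiable \cite{Hard16}. Estimating the error of the trapezoidal rule
term by term, with $t=q-p$, we find
\[
  \Big|v(q)-v(p)-t\,\frac{v'(p)+v'(q)}2\Big|
  \le\sum_j\min\Big\{\frac{2^j|t|^3}{12},\,2^{1-j}|t|\Big\}\le5t^2 .
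\]
For $p\in(0,1)$, minimize $x_1$ over $x\in\R^2$ subject to
\[
  x_1-v(\omega)-(p-\omega)\frac{v'(\omega)+x_2}2+5(p-\omega)^2\ge0,
  \quad\forall\omega\in(0,1).
\]
The point $(v(p),v'(p))$ is feasible, and the scenario $\omega=p$ shows that
it is optimal. The family is s.q.c.\ and $\val=v$ is nowhere twice
differentiable.
\end{example}

Nevertheless, in finite dimensions a fractional amount of smoothness
survives. Recall that a function $\pi$ has \emph{finite $r$-variation} if the
sums $\sum_i|\pi(q_i)-\pi(p_i)|^r$ over non-overlapping intervals $[p_i,q_i]$
are bounded.

\begin{theorem}[Variation of the shadow price]\label{thm:finite}
Let $(\POP)$ be an s.q.c.\ family with $\dim\X=n$. Let $v$ be the restriction
of $\val$ to a compact segment in $P$, and let $r=4n+10$. Then $v'$ agrees
almost everywhere with a function of finite $r$-variation. For almost every
$p$ in the segment,
\begin{equation}\label{eq:taylor}
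  v(p+h)=v(p)+v'(p)h+O(|h|^{1+\alpha})\quad\hbox{as }h\to0,
\end{equation}
with $\alpha=1/r$.
\end{theorem}

\begin{proof}
By Proposition \ref{pro:supp} and scaling, we may assume that
\eqref{in:sandwich} holds with $b_p$, $x_p$ in the Euclidean unit ball of
$\R^m$, where $m=n+2$. Put $z_p=(b_p,x_p)$ and
$\pi(p)=\langle b_p,x_p\rangle$. The set of pairs $(p,z_p)$ has at most
countably many isolated points. At any other point, \eqref{in:sandwich} gives
$L_v(p,p_k)\to\pi(p)$ along some sequence $p_k\to p$. Thus $v'=\pi$ almost
everywhere.

Fix $\delta\in(0,1]$ and split $\Uball\times\Uball$ into at most
$c\delta^{-2m}$ cells of diameter at most $\delta$, where $c$ depends on $m$.
Consider finitely many non-overlapping intervals $I_i=[p_i,q_i]$ with
$|\pi(q_i)-\pi(p_i)|>12\delta$. Suppose first that all $z_{p_i}$ lie in one
cell and all $z_{q_i}$ lie in one cell. Write $z_{p_1}=(b,x)$ and
$z_{q_1}=(b',x')$. If $q_i<p_j$, then \eqref{in:sandwich} gives
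\begin{gather*}
  |L_v(p_i,p_j)-\pi(p_1)|\le2\delta,\qquad
  |L_v(q_i,q_j)-\pi(q_1)|\le2\delta,\\
  \langle b,x'\rangle-2\delta\le L_v(p_i,q_j)\le\langle b',x\rangle+2\delta,\\
  \langle b',x\rangle-2\delta\le L_v(q_i,p_j)\le\langle b,x'\rangle+2\delta .
\end{gather*}
The last two lines imply $|L_v(p_i,q_j)-L_v(q_i,p_j)|\le4\delta$. This
estimate and the first line are symmetric in $i$ and $j$.

Let $I_i$ be a shortest interval, and suppose that some $I_j$ lies at distance
at least $|I_i|/\delta$ from it. As $v$ is $1$-Lipschitz,
$|L_v(p_i,u)-L_v(q_i,u)|\le2\delta$ for $u\in I_j$. Passing through
$L_v(p_i,p_j)$, $L_v(q_i,p_j)$, $L_v(p_i,q_j)$ and $L_v(q_i,q_j)$, we obtain
$|\pi(p_1)-\pi(q_1)|\le12\delta$, a contradiction. So every interval is
within distance $|I_i|/\delta$ of $I_i$, and there are at most $5/\delta$ of
them.

Without the assumption on the cells, there are therefore at most
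$c\delta^{-4m-1}$ such intervals. Since $r=4m+2$, summation over
$\delta=2^{-k}$ shows that $\pi$ has finite $r$-variation.

Finally, let $\mathcal V(p)$ be the supremum of the sums
$\sum|\pi(q_i)-\pi(p_i)|^r$ over intervals to the left of $p$. Then
$\mathcal V$ is nondecreasing and
$|\pi(q)-\pi(p)|^r\le|\mathcal V(q)-\mathcal V(p)|$. At each point where
$\mathcal V$ is differentiable, $\pi(p+h)-\pi(p)=O(|h|^{1/r})$. Integration
gives \eqref{eq:taylor}.
\end{proof}

The exponent must deteriorate with $n$. The proof combines the known
approximate rank bound for the triangular sign matrix \cite{ALSV13} with a
self-similar construction in a Heisenberg group, in the spirit of the vertical
curves studied in \cite{AntYou24}.

\begin{theorem}\label{thm:holder}
There is an absolute constant $c$ with the following property. For every
$\alpha\in(0,1]$, every $v\in C^{1,\alpha}[0,1]$ is, on $(0,1)$, the optimal
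value function of a linear family on $\R^n$ with $n\le c\alpha^{-3}$.
\end{theorem}

\begin{proof}
Let $m=\lceil10/\alpha\rceil$ and $N=2^m$. For $0\le i,j<N$ one has
\[
  \sgn(j-i)=\sum_Q\big({\bf 1}_{Q_-}(i){\bf 1}_{Q_+}(j)
  -{\bf 1}_{Q_+}(i){\bf 1}_{Q_-}(j)\big),
\]
where $Q_-$ and $Q_+$ are the halves of a dyadic block $Q$. This is a scalar
product of two vectors of norm $\sqrt m$. By the Johnson--Lindenstrauss lemma
\cite{JohLin84}, any $2N$ unit vectors can be mapped into dimension
$O(\varepsilon^{-2}\log N)$ so that their scalar products change by at most
$\varepsilon$. Take $\varepsilon=1/(2m)$ and antisymmetrize. This gives an
antisymmetric matrix $G$ of rank $d\le cm^3$ with
$|G(i,j)-\sgn(j-i)|\le1/2$.

For $p\in[0,1)$ let $p_0,p_1,\dots$ be its digits in base $N$. With
$\rho=1/32$, define
\[
  k(p,q)=\sum_{i,j\ge0}\rho^{i+j}G(p_i,q_j)
  +\sum_{0\le i<j}\rho^{i+j}\big(G(p_i,p_j)-G(q_i,q_j)\big).
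\]
This kernel is antisymmetric. It is a scalar product of bounded vectors in
$\R^{d+2}$, one depending on $p$ and the other on $q$.

If $p_0=q_0$, then all terms involving the index $0$ cancel, by antisymmetry
of $G$. So $k(p,q)$ is $\rho^2$ times the value of $k$ at the shifted digit
sequences. If $p_0<q_0$, then
\[
  k(p,q)\ge\tfrac12-3\big((1-\rho)^{-2}-1\big)>\tfrac14 .
\]
Now let $p<q$ and let $l$ be the first index at which their digits differ.
Then $q-p\le N^{-l}$, and
\[
  k(p,q)\ge\tfrac14\,2^{-10l}\ge\tfrac14N^{-\alpha l}\ge\tfrac14(q-p)^\alpha .
\]
If $M$ is the H\"older constant of $v'$, it follows that
\[
  v(q)-v(p)\ge(q-p)\big(v'(p)-4Mk(p,q)\big),\quad\forall p,q\in(0,1).
\]
Thus $v$ is $\R^{d+3}$-supported, and Proposition \ref{pro:real} applies.
\end{proof}

Let $\alpha_n$ be the supremum of the exponents $\alpha$ for which
\eqref{eq:taylor} holds almost everywhere, for all one-parameter s.q.c.\
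families on $\R^n$. For $0<\alpha<1$, the lacunary series
$\sum_j2^{-j(1+\alpha)}\sin2^jp$ is of class $C^{1,\alpha}$, and it is well
known to satisfy \eqref{eq:taylor} with a larger exponent at no point.
Theorems \ref{thm:finite} and \ref{thm:holder} therefore give, for all large
$n$,
\[
  \frac1{4n+10}\le\alpha_n\le\frac c{n^{1/3}} .
\]
The exact order of $\alpha_n$ is left open, as is the validity of Theorem
\ref{thm:lusin} for more than one parameter.

\end{document}
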